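\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\popt}{\phi_{\mathrm{opt}}}
\newcommand{\pbias}{\phi_{\mathrm{bias}}}
\newcommand{\pvar}{\phi_{\mathrm{var}}}
\newcommand{\pprobe}{\phi_{\mathrm{probe}}}

\title{A short proof of the $k$-variates++ bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-variates++ seeding of Nock, Canyasse, Boreli and Nielsen extends $k$-means++ with \textit{probes}, which alter the sampling weights, and \textit{densities}, which perturb the centers. Their main theorem bounds its expected potential by $2+\log k$ times a sum of optimum, bias and variance. We give a short, self-contained proof, with slightly smaller constants. It rests on \textit{one} inequality about a single iteration, obtained from Pythagoras and Cauchy--Schwarz. It needs neither the double induction of Arthur and Vassilvitskii nor their lemma on the cost of a cluster after a biased draw. The argument applies to \textit{arbitrary} probes. The published statement needs a proviso in one degenerate case, that of a probe mapping a whole optimal cluster to one point. We supply the proviso, and show on four points that the statement is false without one.
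\end{abstract}

\section{Introduction}

The $k$-means++ seeding of \citet{av} (AV) draws each new center from the data, with probability proportional to the squared distance to the centers already drawn. Its expected potential is at most $8(2+\log k)$ times the optimum. \citet{ncbn} (NCBN) generalised it to $k$-variates++, in which distances are measured from a probe of each point and the center is sampled from a density attached to the point. Their approximation bounds for distributed, streaming, on-line and private clustering are all derived from one theorem on this algorithm.

The known route to that theorem has three parts: a lemma on the cost of a cluster after a uniform draw, a harder lemma on its cost after a biased draw, and an account of the draws wasted on clusters that were already hit. NCBN generalise the two lemmata and refer to AV's double induction for the third part. The simplest replacement for this induction that we know of is the potential argument of \citet{das}, which keeps both lemmata. Later analyses of $k$-means++ refine the same route to get better constants \citep{mrs,kn,reddy}.

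The third part uses the fact that a cluster is drawn with probability proportional to its current cost. This holds for identity probes, but not for general ones. Even small multiplicative errors in these probabilities call for new arguments \citep{bers,gor,shah}, and we are not aware of an earlier complete proof for general probes.

\medskip
\noindent\textbf{Our contribution} --- We replace the three parts by a single step-by-step bound, which yields, for \textit{any} probes,
\[
\mbox{expected cost}\;\le\;\mbox{optimum}+(2+\log k)\cdot\Big(4\cdot\mbox{probe cost}+\tfrac{16}{9}\cdot(\mbox{bias}+\mbox{variance})\Big).
\]
The probe cost is the sum of squared distances from the probes to the corresponding optimal centers. The proof follows only the distances from the $k$ optimal centers to the current solution. These form a vector close to the vector of square roots of the sampling weights, and nothing else about the weights is used.

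We then check that NCBN's hypothesis, $\eta$-stretching, bounds the probe cost by $1+\eta$ times the optimum. This gives their theorem with its constants, for all $\eta$, all densities and probes that change with time. Their definition places no condition on a cluster whose probes all coincide. Some condition is necessary there, and we add one for that case only.

Section~\ref{sec-km} recalls the algorithm and states the general bound. Section~\ref{sec-red} derives NCBN's theorem. Section~\ref{sec-disc} compares the proof with earlier ones. Complete proofs, which use no outside result, are in the Appendix (page~\pageref{sec-app}).

\section{$k$-variates++}\label{sec-km}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 0} $k$-variates++ \citep{ncbn}\\[2pt]
\textbf{Input}: finite $\cA\subset\R^d$, integer $k\ge1$, distributions $\{p_a, a\in\cA\}$ on $\R^d$, probe functions $\wp_t:\cA\to\R^d$;\\
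Step 1: $\cC\leftarrow\emptyset$;\\
Step 2: \textbf{for} $t=1,\dots,k$\\
\hspace*{1cm} 2.1: draw $a\sim q_t$, where $q_1$ is uniform on $\cA$ and, for $t>1$,
\[
q_t(a)\;\propto\;D_t(a):=\dist(\wp_t(a),\cC)^2;
\]
\hspace*{1cm} 2.2: draw $x\sim p_a$ and add $x$ to $\cC$;\\
\textbf{Output}: $\cC$.
\end{minipage}}
\end{figure}

Norms are Euclidean, logarithms are natural, and $H_r:=\sum_{i=1}^r 1/i$, with $H_0=0$. The potential of a set of points $A$ for centers $\cC$ is $\phi(A;\cC):=\sum_{a\in A}\dist(a,\cC)^2$. Algorithm~0 is $k$-means++ when each $\wp_t$ is the identity and each $p_a$ is the Dirac mass at $a$. If $D_t$ vanishes everywhere, $q_t$ may be any distribution.

Fix optimal centers $c_1,\dots,c_k$ for $\cA$ and their clusters $A_1,\dots,A_k$, of sizes $n_1,\dots,n_k$. Write $c_a:=c_j$ for $a\in A_j$, and $\popt(A_j):=\phi(A_j;\{c_j\})$. By optimality, $c_j$ is the mean of $A_j$ whenever $A_j\neq\emptyset$, so
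\begin{equation}\label{eq-mean}
\phi(A_j;\{x\})=\popt(A_j)+n_j\|x-c_j\|^2\qquad\forall x\in\R^d.
\end{equation}
Let $\mu_a$ and $\Sigma_a$ be the mean and covariance matrix of $p_a$. Following NCBN, set
\[
\popt:=\sum_{a\in\cA}\|a-c_a\|^2,\qquad
\pbias:=\sum_{a\in\cA}\|\mu_a-c_a\|^2,\qquad
\pvar:=\sum_{a\in\cA}\tr\Sigma_a.
\]
We measure the probes in the same way: let $\pprobe$ be any number such that
\begin{equation}\label{eq-probe}
\sum_{a\in\cA}\|\wp_t(a)-c_a\|^2\le\pprobe\qquad\forall t.
\end{equation}

\begin{theorem}\label{th-gen}
For any data, densities and probe functions, the output of $k$-variates++ satisfies
\[
\E[\phi(\cA;\cC)]\;\le\;\popt+(1+H_{k-1})\Big(4\pprobe+\tfrac{16}{9}(\pbias+\pvar)\Big).
\]
\end{theorem}
\noindent(Proof on page~\pageref{pf-gen}.) We make three remarks. First, for identity probes we can take $\pprobe=\popt$, so Theorem~\ref{th-gen} already contains AV's bound and NCBN's bound for noisy centers. Second, $\wp_t$ may be random and may depend on the earlier iterations, as long as (\ref{eq-probe}) holds almost surely. Third, if the probe function is fixed and $p_a$ is the Dirac mass at the probe of $a$, as in NCBN's streaming reduction, we can take $\pprobe=\pbias$, and no stretching parameter is needed.

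\section{Reduction from stretching probes}\label{sec-red}

NCBN control the probes through the following condition, in which $\wp_t(A)$ is counted with multiplicities.

\begin{definition}[\citealp{ncbn}]\label{def-str}
Let $\eta\ge0$. The probe functions are $\eta$-stretching if
\begin{equation}\label{eq-str}
\frac{\phi(A;\cC)}{\phi(A;\{a_0\})}\le(1+\eta)\cdot\frac{\phi(\wp_t(A);\cC)}{\phi(\wp_t(A);\{\wp_t(a_0)\})}
\end{equation}
for every $t$, every optimal cluster $A$, every set $\cC$ of at most $k$ centers, and every $a_0\in A$ with $\phi(\wp_t(A);\{\wp_t(a_0)\})\ne0$.
\end{definition}

Say that $\wp_t$ \textit{collapses} $A_j$ if it is constant on $A_j$. Definition~\ref{def-str} says nothing about collapsed clusters. On all the others, it bounds the probe cost.

\begin{lemma}\label{lem-str}
If the probes are $\eta$-stretching and $\wp_t$ does not collapse $A_j$, then
\begin{equation}\label{eq-near}
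\sum_{a\in A_j}\|\wp_t(a)-c_j\|^2\le(1+\eta)\,\popt(A_j).
\end{equation}
\end{lemma}
\noindent(Proof on page~\pageref{pf-str}.) The main theorem of NCBN follows.

\begin{theorem}\label{th-main}
Let the probes be $\eta$-stretching, and suppose that (\ref{eq-near}) also holds whenever $\wp_t$ collapses $A_j$. Then, for any data and densities,
\begin{equation}\label{eq-main}
\E[\phi(\cA;\cC)]\le(2+\log k)\cdot\Phi,\qquad\Phi:=(6+4\eta)\popt+2\pbias+2\pvar.
\end{equation}
Moreover, $\Phi$ can be replaced by $(\tfrac92+4\eta)\popt+\tfrac{16}{9}(\pbias+\pvar)$.
\end{theorem}
\noindent(Proof on page~\pageref{pf-main}.) The proviso on collapsed clusters is the only difference from NCBN's hypotheses. It is empty when no cluster is collapsed. It holds for the identity, for the map $a\mapsto c_a$, and, by Lemma~\ref{lem-str}, for any limit of non-collapsing $\eta$-stretching probes. It cannot simply be dropped.

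\begin{lemma}\label{lem-cex}
Without the proviso, $\E[\phi(\cA;\cC)]/\Phi$ is unbounded, even for $k=2$, $\eta=0$ and four points on a line.
\end{lemma}
\noindent(Proof on page~\pageref{pf-cex}.) Probes that violate the proviso are still covered by Theorem~\ref{th-gen}.

\section{Discussion and Conclusion}\label{sec-disc}

\begin{table}[t]
\centering
{\small
\begin{tabular}{lll}\hline\hline
 & NCBN, with AV or Dasgupta & Here\\\hline
Quantities followed & costs of all data points & $k$ distances $\dist(c_j,\cC)$\\
Cluster cost after a biased draw & separate lemma & not needed\\
Wasted draws & double induction, or potential & Lemma~\ref{lem-step}\\
Property of $q_t$ used & proportional to the true costs & Lemma~\ref{lem-cs}\\
Probes for which it holds & identity & all\\
Weights of $\popt$, $\pbias+\pvar$ & $6+4\eta$, \ $2$ & $9/2+4\eta$, \ $16/9$\\\hline\hline
\end{tabular}}
\caption{The known route to ineq.~(\ref{eq-main}) and the present one.}\label{tab}
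\end{table}

Table~\ref{tab} compares the two routes. Several of our ingredients are borrowed. The quantity $\Psi_r$ that drives the proof has the shape of AV's induction hypothesis. Following such a quantity one draw at a time is due to \citet{das}; see also the supermartingale of \citet{mrs}. The distance from an optimal center to the current solution is used by \citet{adk}. The idea of counting a poor draw in a new cluster as wasted is the \textit{balancing} of \citet{kn}, which goes back to \citet{knr}. They construct a split of the sampling mass and prove its properties, while we take the smaller of two upper bounds after seeing the draw.

What we believe to be new is the use of Lemma~\ref{lem-cs}, which bounds an average under the true sampling distribution by a harmonic average under an ideal one, uniform inside each cluster. One application of it pays for the bias inside clusters, the wasted draws and the probes together. This is why no lemma on biased draws is needed, and why general probes take no more work than the identity in Theorem~\ref{th-gen}.

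The proof does not give the best constant for plain $k$-means++. Its leading constant there is $52/9$, against $8$ for AV, $5$ for \citet{mrs}, $(3+\sqrt5)/2$ for \citet{kn}, and the optimal $2$ of \citet{reddy}. Those results concern the algorithm without probes or densities.

\newpage
\section*{Appendix --- Table of contents}\label{sec-app}
\noindent Proof of Theorem~\ref{th-gen}\hrulefill Pg~\pageref{pf-gen}\\
Proof of Lemma~\ref{lem-str}\hrulefill Pg~\pageref{pf-str}\\
Proof of Theorem~\ref{th-main}\hrulefill Pg~\pageref{pf-main}\\
Proof of Lemma~\ref{lem-cex}\hrulefill Pg~\pageref{pf-cex}

\section{Appendix on Proofs}

\subsection*{Proof of Theorem~\ref{th-gen}}\label{pf-gen}

For the current centers $\cC\neq\emptyset$, let
\[
\delta_a:=\dist(c_a,\cC),\qquad y_j:=n_j\dist(c_j,\cC)^2,\qquad
\sigma_a:=\E_{x\sim p_a}\|x-c_a\|^2,\qquad \nu_j:=\sum_{a\in A_j}\sigma_a.
\]
For $S\subseteq[k]$, write $y_S$ and $\nu_S$ for the sums over $j\in S$. Then $\nu_{[k]}=\pbias+\pvar$. Serving all of $A_j$ from the center nearest to $c_j$ and using (\ref{eq-mean}) gives
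\begin{equation}\label{eq-y}
\phi(\cA;\cC)\le\popt+y_{[k]},
\end{equation}
so it suffices to bound $y_{[k]}$. The first Lemma is all we need to know about the biased draws.

\begin{lemma}\label{lem-cs}
At any iteration $t>1$, for any positive numbers $(G_a)_{a\in\cA}$,
\[
\E_{a\sim q_t}[G_a]\cdot\sum_{a\in\cA}\frac{\delta_a^2}{G_a}\;\ge\;y_{[k]}-\pprobe.
\]
\end{lemma}
\begin{proof}
View $\delta$, $\sqrt{D_t}$ and $\sqrt{q_t}$ as vectors in $\R^{\cA}$. Since $\dist(\cdot,\cC)$ is $1$-Lipschitz, $\|\delta-\sqrt{D_t}\|^2\le\pprobe$. The vector $\sqrt{D_t}$ lies on the line spanned by the unit vector $\sqrt{q_t}$, so Pythagoras gives $\langle\sqrt{q_t},\delta\rangle^2\ge\|\delta\|^2-\pprobe=y_{[k]}-\pprobe$. By Cauchy--Schwarz, the left-hand side of the Lemma is at least $\langle\sqrt{q_t},\delta\rangle^2$.
\end{proof}

The second Lemma will bound the contribution of one cluster to $\sum_a\delta_a^2/G_a$.

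\begin{lemma}\label{lem-one}
Let $\theta,\varepsilon,z\ge0$ with $\theta+\varepsilon\le\frac14$, and let $X\ge0$ be a random variable with finite mean $\bar X$. Put $g:=1-\varepsilon+\varepsilon z+\frac43\bar X$ and $G:=\max\{1-\theta,\,g-X\}$. Then $z\,\E[1/G]\le(1-\varepsilon)z+\varepsilon$.
\end{lemma}
\begin{proof}
We have $g/G\le(G+X)/G\le1+X/(1-\theta)$, and $(1-\theta)(1-\varepsilon)\ge\frac34$. Hence
\[
g\cdot z\,\E[1/G]\;\le\;z+\tfrac43\bar X\,(1-\varepsilon)z\;\le\;g\cdot\big((1-\varepsilon)z+\varepsilon\big),
\]
where the last step uses $(1-\varepsilon+\varepsilon z)\big((1-\varepsilon)z+\varepsilon\big)=z+\varepsilon(1-\varepsilon)(z-1)^2\ge z$.
\end{proof}

The analysis maintains a set $S$ of clusters that are still waiting for a center. With $r\le|S|$ iterations left, define
\[
\Psi_r(\cC,S):=\Big(1-\frac{r}{|S|}\Big)y_S+(1+H_r)\,B,\qquad
B:=4\pprobe+\tfrac43\,y_{[k]\setminus S}+\tfrac{16}{9}\,\nu_S,
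\]
where the first term is $0$ if $S=\emptyset$. That term is the share of $y_S$ left over if $r$ random clusters of $S$ are served. The second term is a reserve, of which the next iteration may spend $B/r$.

\begin{lemma}\label{lem-step}
Fix $\cC\ne\emptyset$, the next probe function, and $S$ with $1\le r\le|S|$. Let $(a,x)$ be the next draw. There are sets $S_a\subseteq S$ with $|S_a|\ge r-1$ such that
\[
\E\big[\Psi_{r-1}(\cC\cup\{x\},S_a)\big]\le\Psi_r(\cC,S).
\]
\end{lemma}
\begin{proof}
Let $u:=|S|$, $U:=y_S$, $V:=y_{[k]\setminus S}$, $L:=1+H_{r-1}$, and
\[
P:=(1-r/u)\,U+LB=\Psi_r(\cC,S)-B/r.
\]
Let $\lambda:=(u-r)/(u-1)$, with $\lambda:=0$ if $u=1$. Then $\lambda=(1-r/u)+\lambda/u$. Also $\lambda r\le u-r$, since either $r\le u-1$ or $\lambda=0$.

Adding $x$ increases no $y_i$, and given $a\in A_j$, the new value of $y_j$ has mean at most $n_j\sigma_a$. We may keep $S$ or, if $j\in S$, remove $j$ from it. The two options give
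\begin{align}
\E_x\,\Psi_{r-1}(\cC\cup\{x\},S)&\le P+U/u,\label{eq-keep}\\
\E_x\,\Psi_{r-1}(\cC\cup\{x\},S\setminus\{j\})&\le P+\lambda\,(U/u-y_j)+\tfrac43L\,\big(n_j\sigma_a-\tfrac43\nu_j\big).\label{eq-drop}
\end{align}
Let $S_a$ be the available option with the smaller bound. If $U=0$, then (\ref{eq-keep}) finishes the proof. Otherwise, measure both bounds in units of $T:=4U/r$, by setting
\[
\theta:=\frac{r}{4u},\qquad\varepsilon:=\lambda\theta,\qquad z_j:=\frac{y_j}{U/u},\qquad X_a:=\frac{4L\,n_j\sigma_a}{3T}\quad(a\in A_j).
\]
Here $\theta+\varepsilon=(r+\lambda r)/(4u)\le\frac14$, and the average of $X_a$ over $A_j$ is $\bar X_j=4L\nu_j/(3T)$. The chosen bound equals $P+T(1-G_a)$, where, for $a\in A_j$,
\[
G_a:=\begin{cases}
\max\big\{1-\theta,\;1-\varepsilon+\varepsilon z_j+\tfrac43\bar X_j-X_a\big\}&\mbox{if }j\in S,\\
1-\theta&\mbox{if }j\notin S.
\end{cases}
\]
On $A_j$ we have $\delta_a^2=y_j/n_j$. Apply Lemma~\ref{lem-one}, with $a$ uniform in $A_j$, to each nonempty cluster of $S$, and use $G_a\ge\frac34$ outside $S$. Since $\sum_{j\in S}z_j=u$,
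\[
\sum_{a\in\cA}\frac{\delta_a^2}{G_a}\;\le\;\frac Uu\sum_{j\in S}\big((1-\varepsilon)z_j+\varepsilon\big)+\tfrac43V\;=\;U+\tfrac43V.
\]
Lemma~\ref{lem-cs} now gives $\E[G_a]\ge(U+V-\pprobe)/(U+\frac43V)$. Therefore
\[
T\,(1-\E[G_a])\;\le\;\frac{4U}{r}\cdot\frac{\pprobe+\frac13V}{U+\frac43V}\;\le\;\frac{4\pprobe+\frac43V}{r}\;\le\;\frac Br,
\]
and the chosen bound has expectation at most $P+B/r=\Psi_r(\cC,S)$.
\end{proof}

We can now conclude. If the first point $a$ falls in $A_j$, start with $S:=[k]\setminus\{j\}$ and $r=k-1$, so that the first term of $\Psi_{k-1}$ vanishes. Given $j$, the point $a$ is uniform in $A_j$, so $y_j$ has mean $\nu_j$. Thus
\[
\E[\Psi_{k-1}]\le(1+H_{k-1})\big(4\pprobe+\tfrac{16}{9}\nu_{[k]}\big).
\]
Lemma~\ref{lem-step}, applied conditionally on the past at each of the remaining $k-1$ iterations, gives $\E[\Psi_0]\le\E[\Psi_{k-1}]$. Finally $\Psi_0=y_S+B\ge y_{[k]}$, and (\ref{eq-y}) yields Theorem~\ref{th-gen}.\qed

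\subsection*{Proof of Lemma~\ref{lem-str}}\label{pf-str}

Let $b$ be the mean of $\wp_t(A_j)$, and put $v:=\phi(\wp_t(A_j);\{b\})$ and $w:=n_j\|b-c_j\|^2$. As in (\ref{eq-mean}), $\phi(\wp_t(A_j);\{x\})=v+n_j\|x-b\|^2$ for all $x$. In particular, the left-hand side of (\ref{eq-near}) is $v+w$.

Since $A_j$ is not collapsed, $v>0$ and both denominators in (\ref{eq-str}) are positive for every $a_0\in A_j$. Their sums over $a_0$ are $2n_j\popt(A_j)$ and $2n_jv$. Take $\cC=\{x\}$ in (\ref{eq-str}), clear denominators and sum over $a_0$. With $\phi(A_j;\{x\})\ge n_j\|x-c_j\|^2$, we get
\[
v\cdot n_j\|x-c_j\|^2\le(1+\eta)\,\popt(A_j)\cdot\big(v+n_j\|x-b\|^2\big)\qquad\forall x\in\R^d.
\]
If $w=0$, letting $\|x\|\to\infty$ gives (\ref{eq-near}). Otherwise take $x=b+(v/w)(b-c_j)$. The inequality becomes
\[
v(v+w)^2/w\le(1+\eta)\,\popt(A_j)\cdot v(v+w)/w,
\]
which is (\ref{eq-near}).\qed

\subsection*{Proof of Theorem~\ref{th-main}}\label{pf-main}

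By Lemma~\ref{lem-str} and the proviso, (\ref{eq-near}) holds for all $j$ and $t$. So Theorem~\ref{th-gen} applies with $\pprobe=(1+\eta)\popt$. It remains to use $1+H_{k-1}\le2+\log k$ and $\popt\le\frac12(2+\log k)\,\popt$.\qed

\subsection*{Proof of Lemma~\ref{lem-cex}}\label{pf-cex}

Take $k=2$ and $\cA=\{0,1,N,N+1\}\subset\R$ with $N\ge6$. Let $p_a$ be the Dirac mass at $a$, and let $\wp_t\equiv-1$. The optimal clusters $\{0,1\}$ and $\{N,N+1\}$ are both collapsed, so the probes are $0$-stretching. We have $\popt=\pbias=1$ and $\pvar=0$, hence $\Phi=8$.

All weights $D_2(a)$ are equal and positive, so the two centers are independent and uniform on $\cA$. With probability $1/2$ they fall in the same cluster, and then the other cluster costs at least $2(N-1)^2$. Thus $\E[\phi(\cA;\cC)]\ge(N-1)^2$, which exceeds $8(2+\log2)$ and is unbounded in $N$.\qed

\end{document}
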